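\documentclass{svjour3}
\smartqed
\usepackage{amssymb,amsmath,hyperref}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mb}[1]{\mathbb{#1}}
\newtheorem{assu}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rema}{Remark}

\begin{document}

\title{Sharp Limits on the Out-of-Sample Comparison of 1-Wasserstein and
2-Wasserstein Balls in Multi-Item Newsvendor Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Limits on Comparing 1- and 2-Wasserstein Balls}
\institute{}
\maketitle

\begin{abstract}
This paper determines how far an out-of-sample advantage of 2-Wasserstein over 1-Wasserstein balls extends in the multi-item newsvendor problem with nonnegative demand. We exclude ties in the sample quantiles and assume either that the ball of order $r$ uses the $l_r$-norm, or that margins are thin, in which case all orders may share the $l_1$-norm. With both radii tuned in hindsight, the largest share of the optimal profit that order 2 can lose against order 1 is exactly $K/4$ for $K\le2$ and $1-1/K$ for $K\ge2$. Here $K$ is the ratio of the largest to the smallest positive quantity in the sample average solution. We then characterize, up to uniform approximation, the continuous pairs of curves of relative profit against radius that the two orders can produce. The curves start at a common value, end at zero, and each have total decrease at most one; there is no other restriction. Hence neither order has a wider range of good radii in general. With thin margins, and up to a scale factor, even the joint dependence on the radius and on orders in a bounded interval is constrained only at the extreme radii.
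\end{abstract}

\section{Introduction}
In two-stage distributionally robust optimization (TSDRO) over an $r$-Wasserstein ball, the radius $\epsilon$ interpolates between sample average approximation (SAA) and robust optimization (RO). The order $r$ determines which decisions are met on the way. Byeon \cite{byeon} compared $r=1$ and $r=2$ under right-hand side uncertainty. On the supports $\mb R^k$ and $\mb R^k_+$, order 1 never leaves SAA, whereas order 2 responds to the radius, as a single-item newsvendor problem shows. For general supports, \cite{byeon} argues from a penalty interpretation of the dual that order 2 may beat SAA and RO over a wider range of radii. We ask how much of this advantage survives when the newsvendor sells several items and demand cannot be negative.

\subsection{Problem statement}
Item $j\in[k]$ has price $a_j>0$ and unit cost $(1-\beta_j)a_j$, where $\beta_j\in(0,1)$ is its margin, or critical fractile. Purchasing $x\in\mb R^k_+$ when demand is $d\in\mb R^k_+$ yields the profit
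\[
u(x,d):=\sum_{j\in[k]}a_j\big(\min\{x_j,d_j\}-(1-\beta_j)x_j\big).
\]
Let $d^1,\dots,d^N$ be independent samples from a demand distribution $\mb P^{\texttt{true}}$. For $r\in[1,\infty)$, let $\mc P^r_{N,\epsilon}$ be the set of distributions on $\mb R^k_+$ within $r$-Wasserstein distance $\epsilon$ of the empirical distribution, with an $l_p$-norm as the ground norm. We study
\begin{equation}\label{prob}
\mc S^r(\epsilon):=\arg\max_{x\ge0}\ \inf_{\mb P\in\mc P^r_{N,\epsilon}}\mb E_{\mb P}[u(x,\tilde d)].
\end{equation}
This is the TSDRO model of \cite{byeon} with $\xi=-d$, support $\Xi=-\mb R^k_+$, first-stage costs $-\beta_ja_j$, and recourse $Z(x,\xi)=\min\{a^\top y:y\ge x+\xi,\ y\ge0\}$. The RO solution is $x=0$.

The out-of-sample profit is $U(x):=\mb E_{\mb P^{\texttt{true}}}[u(x,\tilde d)]=\sum_jU_j(x_j)$. Each $U_j$ is concave, vanishes at zero, and attains a maximum $U_j^*\ge0$. With $U^*:=\sum_jU^*_j$, define the \emph{relative profit}
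\[
G(x):=U(x)/U^*.
\]
We assume $U^*>0$ whenever $G$ is used. A true optimum has $G=1$, and RO has $G=0$.

\subsection{Motivating example}\label{sec:example}
Let $N=1$ and take two items with a margin of $10\%$, the margin in the newsvendor experiment of \cite{byeon}. Item 1 has price $1$ and demand $1$. Item 2 has price $20$, and its demand is $10$ with probability $0.899$ and $0$ otherwise. Then $G(x)=x_1-x_2/5$ on $[0,1]\times[0,10]$.

Suppose that the sample is $(1,10)$, and use either $p=1$ or $p=r$. By Proposition \ref{prop:path} below, order 1 purchases $(1,1/2)$ for every $\epsilon\in(1,1.1)$ and earns $90\%$ of the optimal profit. By the same proposition, every solution of order 2 satisfies $x_2\ge5x_1$. Thus order 2 moves away from SAA at every positive radius, yet it never beats RO.

\subsection{Related Literature}
The closest work is \cite{byeon}. The experiments in \cite{bfk} compare the ranges of good radii for two ground norms. A numerical example in \cite{fj} gives orders 1 and 2 similar mean costs but different tails, and \cite{mcw} compares tuned Wasserstein solutions with a shrinkage heuristic on multi-item newsvendor instances. The guarantees in \cite{ek,gao} bound the true cost by the robust objective and do not rank the decisions of different orders. Robust decisions are compared with SAA for small radii in \cite{ap} and for large samples in \cite{lam}. We know of no earlier sharp bound between tuned Wasserstein orders, and of no characterization of their out-of-sample curves.

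Two of our tools have precedents. Closed-form Wasserstein solutions for one item appear in \cite{lkm,byeon}, and for $r=2$ the demand transform in Proposition \ref{prop:path} is that of \cite[Theorem 1]{lcww}. The density argument in Lemma \ref{lem:dense} follows the Hahn--Banach and Fourier method of \cite{cybenko}.

\subsection{Contributions}
Under Assumption \ref{assum}, which restricts the ground norm or the margins, we obtain three results.
\begin{enumerate}
\item[(i)] We find the exact worst-case loss of a tuned order $r>1$ against tuned order 1, as a function of the spread of the SAA quantities (Proposition \ref{prop:tuned}). Two items attain it.
\item[(ii)] For any two orders and any $N$, we characterize the continuous pairs of relative profit curves that can be approximated with high probability (Proposition \ref{prop:curves}). The two curves constrain each other only at their endpoints.
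\item[(iii)] With thin margins, we show that this freedom extends, up to scale, to all orders in a bounded interval at once (Proposition \ref{prop:all}). Without rescaling it fails already for three orders (Proposition \ref{prop:three}).
\end{enumerate}
Section \ref{sec:suppliers} also gives a counterexample to the inclusion between sets of radii stated in \cite[Section 4]{byeon}. All our examples are TSDRO instances, so they limit what can be proved for that model. The matching restrictions are proved only for \eqref{prob}.

\subsection{Notation}
We write $[n]:=\{1,\dots,n\}$ and $t_+:=\max\{t,0\}$. A prime on a concave function denotes its right derivative. The interval $[0,\infty]$ carries its usual compact topology, so a continuous real function on it has a finite limit at infinity.

\section{Preliminaries and assumptions}
\begin{assu}\label{assum}
No $N\beta_j$ is an integer, and at least one of the following holds.
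\begin{enumerate}
\item[(i)] Matched norms: the ball of order $r$ uses $p=r$.
\item[(ii)] Thin margins: $N\sum_j\beta_j<1$, and the ball of order $r$ uses any $p\in[1,r]$.
\end{enumerate}
\end{assu}
The first condition makes the SAA solution unique. Case (i) is the convention of the facility location experiments in \cite{byeon}. Case (ii) allows $p=1$ for every order, which isolates the effect of the order from that of the norm. Let $\mc M(\beta)$ be the family of instances in case (i) whose margins all equal $\beta$, and let $\mc T$ be the family of instances in case (ii).

Since $u(x,\cdot)$ is bounded and continuous, strong duality \cite{bm,gk} gives, for $\epsilon>0$,
\begin{equation}\label{eq:dual}
\inf_{\mb P\in\mc P^r_{N,\epsilon}}\mb E_{\mb P}[u(x,\tilde d)]=\max_{\lambda\ge0}\ F(x,\lambda)-\lambda\epsilon^r,
\end{equation}
where the maximum is attained and
\[
F(x,\lambda):=\frac1N\sum_{i\in[N]}\inf_{e\in\mb R^k_+}\big\{u(x,e)+\lambda\|e-d^i\|_p^r\big\}.
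\]
The solutions of \eqref{prob} are described by the function
\begin{equation}\label{eq:sigma}
\sigma_r(z):=\min_{0\le t\le1}\{1-t+zt^r\}\quad(z\ge0),\qquad\sigma_r(\infty):=1.
\end{equation}
Explicitly, $\sigma_1(z)=\min\{z,1\}$, and for $r>1$,
\begin{equation}\label{eq:explicit}
\sigma_r(z)=\begin{cases}z,&z\le1/r,\\ 1-(1-\frac1r)(rz)^{-\frac1{r-1}},&z\ge1/r,\end{cases}
\qquad\sigma_r'(z)=\min\{1,(rz)^{-\frac r{r-1}}\}.
\end{equation}
The function $\sigma_r(z)$ is concave and nondecreasing in $z$, nonincreasing in $r$, and jointly continuous on $[1,R]\times[0,\infty]$ for every finite $R$. Moreover, for every $r\ge1$,
\begin{equation}\label{eq:decay}
z\sigma_r'(z)\to0\quad\mbox{both as $z\to0$ and as $z\to\infty$.}
\end{equation}

Let $d_j^{(1)}\le\dots\le d_j^{(N)}$ be the sorted samples of item $j$. Put $\hat d_j:=d_j^{(\lceil N\beta_j\rceil)}$ and $\omega_{ij}:=\min\{\frac1N,(\beta_j-\frac{i-1}N)_+\}$. Define
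\begin{gather*}
\psi^r_j(d,\lambda):=d\,\sigma_r(\lambda d^{r-1}/a_j),\qquad y^r_j(\lambda):=\psi^r_j(\hat d_j,\lambda),\\
\Phi_r(\lambda):=\sum_{j\in[k]}\sum_{i\in[N]}\omega_{ij}a_j\psi^r_j(d^{(i)}_j,\lambda),\qquad
\Lambda_r(\epsilon):=\arg\max_{\lambda\ge0}\{\Phi_r(\lambda)-\lambda\epsilon^r\},
\end{gather*}
with the conventions $\psi_j^r(0,\lambda):=0$, $y^r(\infty):=\hat d$ and $\Lambda_r(0):=\{\infty\}$. The function $\Phi_r$ is concave, continuous, nondecreasing and bounded. Appendix \ref{app:path} proves the following.

\begin{prop}\label{prop:path}
Under Assumption \ref{assum}, $\mc S^r(\epsilon)=\{y^r(\lambda):\lambda\in\Lambda_r(\epsilon)\}$ for all $\epsilon\ge0$. Furthermore:
\begin{enumerate}
\item[(i)] If $\epsilon<\bar\epsilon$, $x\in\mc S^r(\epsilon)$ and $\bar x\in\mc S^r(\bar\epsilon)$, then $x\ge\bar x$. If $\epsilon^r>\Phi_r'(0)$, then $\mc S^r(\epsilon)=\{0\}$.
\item[(ii)] Every $y^r(\lambda)$ with $\lambda\in[0,\infty]$ belongs to $\mc S^r(\epsilon)$ for some $\epsilon\ge0$.
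\end{enumerate}
\end{prop}
Thus order 1 shrinks each SAA quantity according to the price $a_j$, while order 2 does so according to $a_j/\hat d_j$. These two rankings of the items can be chosen independently. The constructions below exploit this.

\begin{rema}
The proof only ever lowers demands. Hence Proposition \ref{prop:path} is unchanged if $\mb R^k_+$ is replaced by a box $[0,\bar d]^k$ containing the samples. All our examples have bounded demand, so they also apply to compact supports.
\end{rema}

\section{Two orders}
We first compare two orders at their best radii, and then at all radii.

\subsection{Tuned radii}
Let $\bar G^r$ be the largest relative profit of a solution in $\bigcup_{\epsilon\ge0}\mc S^r(\epsilon)$. No rule for selecting the radius can do better, even with knowledge of $\mb P^{\texttt{true}}$. By Proposition \ref{prop:path},
\[
\bar G^r=\max_{\lambda\in[0,\infty]}G(y^r(\lambda))\in[0,1].
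\]
For a single item, $y^r$ sweeps the whole interval $[0,\hat d]$, so tuned order 1 cannot beat tuned order $r$. For several items, define the \emph{spread} $K$ as the ratio of the largest to the smallest positive entry of $\hat d$, with $K:=1$ if $\hat d=0$. The next result is proved in Appendix \ref{app:tuned}.

\begin{prop}\label{prop:tuned}
Let $r>1$, $N\ge1$ and $\delta\in(0,1)$.
\begin{enumerate}
\item[(i)] \textbf{Upper bound:} Under Assumption \ref{assum}, every sample with spread $K$ satisfies
\begin{equation}\label{eq:sharp}
\bar G^1-\bar G^r\le1-\sigma_r(K^{1-r}).
\end{equation}
For $r=2$, the right-hand side is $K/4$ if $K\le2$ and $1-1/K$ if $K\ge2$.
\item[(ii)] \textbf{Sharpness:} Let $K\ge1$. For every $\beta\in(0,\frac1{2N})$, some two-item instance in $\mc T$ with both margins $\beta$ has spread $K$ and equality in \eqref{eq:sharp} with probability at least $1-2N\beta$. For every $\beta\in(0,1)$ with $N\beta\notin\mb Z$, some instance in $\mc M(\beta)$ has spread $K$ and equality up to $\delta$ with probability at least $1-\delta$.
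\item[(iii)] \textbf{Reverse direction:} Some two-item instance in $\mc T$ has spread $1$ and $\bar G^r-\bar G^1\ge1-\delta$ with probability at least $1-\delta$.
\end{enumerate}
\end{prop}

\begin{rema}
Proposition \ref{prop:tuned} supports a preference for order 2 when the SAA quantities are similar. If they are equal, choosing order 2 costs at most a quarter of the optimal profit, while choosing order 1 can cost almost all of it. The possible loss from order 2 grows to one half at $K=2$, and the asymmetry disappears as $K\to\infty$. The example of Section \ref{sec:example} is extremal for $K=10$.
\end{rema}

\subsection{All radii}
Fix $N$ and a set $\mc R$ of two distinct orders, such as $\{1,2\}$. Call continuous functions $g_r:[0,\infty]\to\mb R$, $r\in\mc R$, \emph{attainable} in a family of instances if, for every $\delta\in(0,1)$, some instance of the family satisfies, with probability at least $1-\delta$,
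\begin{equation}\label{eq:attain}
|G(x)-g_r(\epsilon)|\le\delta\qquad\forall r\in\mc R,\ \ \epsilon\ge0,\ \ x\in\mc S^r(\epsilon).
\end{equation}
Neither the radius nor the relative profit is rescaled in \eqref{eq:attain}. Define the \emph{total decrease} of a function $g$ by
\[
V(g):=\sup\Big\{\sum_{l\in[n]}\big(g(\epsilon_{l-1})-g(\epsilon_l)\big)_+:\ n\ge1,\ 0\le\epsilon_0<\dots<\epsilon_n<\infty\Big\}.
\]
Our main result, proved in Appendix \ref{app:curves}, lists all restrictions on the two curves.

\begin{prop}\label{prop:curves}
Let $N\ge1$, let $\mc R\subset[1,\infty)$ consist of two orders, and let the family be $\mc T$ or any $\mc M(\beta)$ with $N\beta\notin\mb Z$. Continuous functions $(g_r)_{r\in\mc R}$ on $[0,\infty]$ are attainable in this family if and only if
\begin{enumerate}
\item[(i)] they agree at $0$ and vanish at $\infty$, and
\item[(ii)] $V(g_r)\le1$ for each $r\in\mc R$.
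\end{enumerate}
The attaining instances can be chosen with independent two-point demands.
\end{prop}
Condition (i) says that both orders start at SAA and end at RO. Condition (ii) concerns each order separately and is the same for both.

\begin{rema}\label{rem:range}
Take any compact interval $I\subset(0,\infty)$. Let $g_1$ rise from $0$ to $1$, equal $1$ on $I$, and fall back to $0$, and let $g_2=-g_1$. In the resulting instance, up to $\delta$, order 1 is optimal throughout $I$, while order 2 improves on SAA and RO at no radius. On $I$, order 2 is worse than both by the entire optimal profit. The roles of the orders can be exchanged, and $N$ can be any fixed number. These instances depend on $N$ and $\delta$. They use many items, some of which exactly break even, with widely varying prices and demands. Proposition \ref{prop:tuned}(i) shows that a large spread is unavoidable when order 1 is the winner.
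\end{rema}

\subsection{Example: a newsvendor with two suppliers}\label{sec:suppliers}
The argument in \cite[Section 4]{byeon} rests on an inclusion: at any radius where order 1 differs from both SAA and RO, order 2 does too. This inclusion holds in $\mc T$. Indeed, for $\hat d\ne0$, order 1 returns RO once $\epsilon>\sum_j\beta_j\hat d_j$. Order 2 returns neither SAA nor RO for $0<\epsilon<(\sum_j\beta_j\hat d_j^2)^{1/2}$, and this threshold is strictly larger by the Cauchy--Schwarz inequality. Remark \ref{rem:range} therefore shows that the inclusion does not imply a wider range of good radii.

For general TSDRO, the inclusion itself can fail. Consider one item with price $1$, demand support $[0,1]$, and demand equal to $1$ almost surely. Two suppliers each have capacity $1/4$, and their unit costs are $1/2$ and $3/4$. The problem is
\[
\min_{x\in[0,1/4]^2}\ -\tfrac12x_1-\tfrac14x_2+\sup_{\mb P\in\mc P^r_{N,\epsilon}}\mb E_{\mb P}[(x_1+x_2-\tilde d)_+].
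\]
For $s\in[0,1/2]$, $d\in[0,1]$ and $r\in\{1,2\}$, we have $(s-d)_+\le s(1-d)^r$, with equality at $d\in\{0,1\}$. The supremum therefore equals $(x_1+x_2)\min\{\epsilon^r,1\}$. For every $\epsilon\in(1/4,1/2)$, the unique solution of order 1 is $(1/4,0)$, which is neither SAA nor RO. The unique solution of order 2 is the SAA solution $(1/4,1/4)$.

\section{Discussion on general $r$}
One might hope that varying $r$ continuously reveals a trend that two orders cannot. Up to the scale of the profit, there is no such trend, even when the SAA quantities are almost equal. The proof is in Appendix \ref{app:all}.

\begin{prop}\label{prop:all}
Let $N\ge1$, $1<R<\infty$, $K>1$ and $\delta\in(0,1)$. Let $g$ be continuous on $[1,R]\times[0,\infty]$, with $g(\cdot,0)$ constant and $g(\cdot,\infty)=0$. There are an instance in $\mc T$ and a constant $\alpha>0$ such that, with probability at least $1-\delta$, the spread is at most $K$ and
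\[
|U(x)/\alpha-g(r,\epsilon)|\le\delta\qquad\forall r\in[1,R],\ \ \epsilon\ge0,\ \ x\in\mc S^r(\epsilon).
\]
\end{prop}
For example, take two disjoint compact subsets of $[1,R]\times(0,\infty)$. Let $g$ be $1$ on the first, $-1$ on the second, and $0$ at $\epsilon\in\{0,\infty\}$. Then TSDRO beats both SAA and RO at every pair $(r,\epsilon)$ of the first set, and loses to both on the second.

We give no lower bound on $\alpha/U^*$. The following inequality, proved in Appendix \ref{app:three}, shows that one cannot always take $\alpha=U^*$.

\begin{prop}\label{prop:three}
Under Assumption \ref{assum}, for orders $1\le r_1<r<r_2<\infty$ and every sample,
\[
\bar G^r\ge c_r-(1-\bar G^{r_1})-(1-\bar G^{r_2}),\qquad c_r:=(r-1)^{r-1}/r^r.
\]
\end{prop}
If tuned orders 1 and 3 are both optimal, tuned order 2 thus earns at least a quarter of the optimal profit. In particular, Proposition \ref{prop:curves} does not extend to any set of three orders.

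\appendix
\section{Proof of Proposition \ref{prop:path}}\label{app:path}
Fix $\lambda\in[0,\infty)$ and write $y=y^r(\lambda)$. We claim that $y$ is the unique maximizer of $F(\cdot,\lambda)$ and that $F(y,\lambda)=\Phi_r(\lambda)$.

Suppose first that $p=r$, so that the infimum defining $F$ separates over items. Substituting $e=(1-t)d$ gives $\inf_{e\ge0}\{a_je+\lambda|e-d|^r\}=a_j\psi^r_j(d,\lambda)$, because values $e>d$ are never better than $e=d$. Hence
\[
F(x,\lambda)=\sum_{j\in[k]}a_j\Big[\frac1N\sum_{i\in[N]}\min\{x_j,\psi_j^r(d^i_j,\lambda)\}-(1-\beta_j)x_j\Big].
\]
The $j$th bracket has right slope $\beta_j-\frac1N|\{i:\psi^r_j(d_j^i,\lambda)\le x_j\}|$, which is never zero. Since $\psi^r_j(\cdot,\lambda)$ is nondecreasing, the slope is positive for $x_j<y_j$ and negative for $x_j\ge y_j$. At $y_j$ the bracket equals $\sum_i\omega_{ij}\psi^r_j(d_j^{(i)},\lambda)$. This proves the claim for $p=r$.

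Now suppose that Assumption \ref{assum}(ii) holds. Then $\hat d_j=\min_id^i_j$ and $\Phi_r(\lambda)=\sum_j\beta_ja_jy_j$. Since $\|\cdot\|_p\ge\|\cdot\|_r$, the first case gives $F(y,\lambda)\ge\Phi_r(\lambda)$. For any $x$, let $m:=\max_ja_j(x_j-y_j)_+$, attained at $j_0$. Taking $e=d^i$ bounds every infimum in $F$ by $\sum_j\beta_ja_jx_j$. For a sample with $d^i_{j_0}=\hat d_{j_0}$, optimizing over coordinate $j_0$ alone lowers this bound by $m$. Therefore
\[
F(x,\lambda)\le\sum_j\beta_ja_jx_j-\frac mN\le\sum_j\beta_ja_j\min\{x_j,y_j\}-\Big(\frac1N-\sum_j\beta_j\Big)m.
\]
The right-hand side is at most $\Phi_r(\lambda)$, with equality only for $x=y$. The claim follows.

Maximizing \eqref{eq:dual} jointly in $(x,\lambda)$ now gives the formula for $\mc S^r(\epsilon)$ when $\epsilon>0$. For $\epsilon=0$, the slope argument applied to the untransformed samples gives $\mc S^r(0)=\{\hat d\}$.

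For (i), let $0<\epsilon<\bar\epsilon$, $\lambda\in\Lambda_r(\epsilon)$ and $\bar\lambda\in\Lambda_r(\bar\epsilon)$. Adding the two optimality inequalities gives $(\lambda-\bar\lambda)(\bar\epsilon^r-\epsilon^r)\ge0$. Thus $\lambda\ge\bar\lambda$, which also holds for $\epsilon=0$, and $y^r$ is nondecreasing. The second assertion follows from the concavity of $\Phi_r$.

For (ii), let $\lambda<\infty$ and put $\epsilon^r=\Phi_r'(\lambda)$. If this is positive, then $\lambda\in\Lambda_r(\epsilon)$. Otherwise every term of $\Phi_r$ is constant on $[\lambda,\infty)$. Since $\omega_{\lceil N\beta_j\rceil,j}>0$, we get $y^r(\lambda)=y^r(\infty)=\hat d\in\mc S^r(0)$. \qed

\section{An auxiliary lemma}\label{app:blocks}
A \emph{block} is a tuple $(a,d,w,s)$ consisting of a price $a>0$, a demand level $d>0$, a mass $w>0$ and a sign $s\in\{-1,0,1\}$. For a given sample, a group of items \emph{realizes} the block with masses $(w_\Phi,w_U)$ if, for all $r$ and $\lambda$, it contributes
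\begin{itemize}
\item $w_\Phi\,ad\,\sigma_r(\lambda d^{r-1}/a)$ to $\Phi_r(\lambda)$, and hence $w_\Phi\,d^r\sigma'_r(\lambda d^{r-1}/a)$ to $\Phi_r'(\lambda)$;
\item $s\,w_U\,ad\,\sigma_r(\lambda d^{r-1}/a)$ to $U(y^r(\lambda))$;
\item $s_+w_U\,ad$ to $U^*$.
\end{itemize}

\begin{lem}\label{lem:blocks}
Blocks can be realized as follows by items with independent demands in $\{0,d\}$.
\begin{enumerate}
\item[(i)] If $w<\frac1{2N}$, one item with margin $w$ realizes the block with $w_\Phi=w_U=w$, with probability at least $1-2Nw$.
\item[(ii)] Let $\beta\in(0,1)$ and $N\beta\notin\mb Z$. There is $C=C(N,\beta)$, and for each $\eta>0$ there is $w_0=w_0(N,\beta,\eta)$, with the following property. If $w\ge w_0$, some group of items with margin $\beta$ realizes the block so that, with probability at least $1-\eta$, we have $|w_U/w-1|\le\eta$, $0\le w_\Phi\le Cw$, and $w_\Phi=w_U$ when $s=0$.
\end{enumerate}
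\end{lem}
\begin{proof}
Consider an item with price $a$ and margin $\beta$ whose demand is $0$ with probability $q$ and $d$ otherwise. Its true profit is $(\beta-q)ax$ on $[0,d]$ and decreases beyond $d$. If $n_0$ of its samples are zero, its contributions to $\Phi_r(\lambda)$ and $U(y^r(\lambda))$ are $ad\,\sigma_r(\lambda d^{r-1}/a)$ multiplied by
\[
(\beta-n_0/N)_+\qquad\mbox{and}\qquad(\beta-q)\mathbf 1\{n_0<N\beta\},
\]
respectively. For (i), take $\beta=w$ and $q=(1-s)w$, and use the event $n_0=0$.

For (ii), take $q=0$, $\beta$, $(1+\beta)/2$ for $s=1$, $0$, $-1$, respectively. Let $Y:=(\beta-n_0/N)_+$ if $s=0$, and $Y:=|\beta-q|\mathbf 1\{n_0<N\beta\}$ otherwise. Then $Y$ is bounded, $\mb E[Y]>0$, and the law of $Y$ depends only on $(N,\beta,s)$. Use $m=\lceil w/\mb E[Y]\rceil$ independent copies of the item, and let $w_U$ be the sum of their variables $Y$. The weak law of large numbers gives the bound on $w_U$, and $w_\Phi\le m\beta\le Cw$ for $w\ge1$. \qed
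\end{proof}

\section{Proof of Proposition \ref{prop:tuned}}\label{app:tuned}
By concavity and $U_j(0)=0$, for $0\le c\le\vartheta\le1$ and $t\ge0$,
\begin{equation}\label{eq:shrink}
U_j(\vartheta t)\ge\vartheta U_j(t)\ge U_j(t)-(1-c)U_j^*.
\end{equation}
Put $\kappa:=K^{1-r}\in(0,1]$.

(i) We may assume $\hat d\ne0$. Given $\lambda$, let $\bar\lambda:=\lambda/\max_j\hat d_j^{r-1}$. For an item with $\hat d_j>0$ and $z=\lambda/a_j$, the concavity and monotonicity of $\sigma_r$ give
\[
\sigma_r(\kappa)\min\{z,1\}\le\sigma_r(\kappa z)\le y^r_j(\bar\lambda)/\hat d_j\le\sigma_r(z)\le\min\{z,1\}=y^1_j(\lambda)/\hat d_j.
\]
Apply \eqref{eq:shrink} with $c=\sigma_r(\kappa)$ and sum over $j$. This yields $G(y^r(\bar\lambda))\ge G(y^1(\lambda))-1+\sigma_r(\kappa)$, and hence \eqref{eq:sharp}.

(ii) Let $b:=\kappa\sigma_r'(\kappa)$ and $A:=r/b$. Then $0<b\le\sigma_r(\kappa)<1$. Item 1 has price $1$ and demand $1$. Item 2 has price $A$, and its demand is $0$ with probability $\beta(1+b/K)\le2\beta$ and $K$ otherwise. Then $U^*=\beta$, and $G(x)=x_1-rx_2/K$ on $[0,1]\times[0,K]$.

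With probability at least $1-2N\beta$, all samples equal $(1,K)$. In that case $y^1(1)=(1,K/A)$, so $\bar G^1\ge1-b$. For order $r$,
\[
G(y^r(\lambda))=\sigma_r(\lambda)-r\,\sigma_r\big(\lambda\sigma_r'(\kappa)/r\big).
\]
If $\lambda\sigma'_r(\kappa)\le1$, this equals $\sigma_r(\lambda)-\lambda\sigma'_r(\kappa)$, which is at most $\sigma_r(\kappa)-b$ by concavity. Otherwise it is at most $0\le\sigma_r(\kappa)-b$. Hence $\bar G^1-\bar G^r\ge1-\sigma_r(\kappa)$, and (i) gives equality.

For $\mc M(\beta)$, apply Lemma \ref{lem:blocks}(ii) to the blocks $(1,1,\mu,1)$ and $(A,K,\mu b/K,-1)$. For each of the two orders, the relative profit at $\lambda$ is as in the two-item instance, except that its negative term, which is bounded by $r$, is multiplied by a random factor. This factor does not depend on $\lambda$ and tends to $1$ in probability as $\mu\to\infty$. The spread is $K$ whenever the factor is positive.

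(iii) Choose $A\ge1$ with $\sigma_r(A)-1/A\ge1-\delta$. Put $\eta:=1-\sigma_r(A^2)\in(0,1)$ and $q:=\delta/(2N)$, and give both items the margin $\beta:=q\eta/A$. Item 1 has price $A$ and demand $1$. Item 2 has price $1$ and demand $0$, $1-\eta$, $1$ with probabilities $\beta$, $q$, $1-\beta-q$. The instance is in $\mc T$, we have $U^*=q\eta$, and
\[
G(x)=x_1-(x_2-1+\eta)_+/\eta\qquad\mbox{on }[0,1]^2.
\]
With probability at least $1-\delta$, all samples equal $(1,1)$. Then $y^r(A^2)=(\sigma_r(A),1-\eta)$, so $\bar G^r\ge\sigma_r(A)$. On the other hand, $y^1_1(\lambda)\le1/A$ for $\lambda\le1$, and $y^1_2(\lambda)=1$ for $\lambda\ge1$. Hence $\bar G^1\le1/A$. \qed

\section{Proof of Proposition \ref{prop:curves}}\label{app:curves}
\paragraph{Necessity.}
Fix an instance and a sample satisfying \eqref{eq:attain}. Both orders return $\hat d$ at $\epsilon=0$ and $0$ at all large radii. Letting $\delta\to0$ gives (i).

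For (ii), take $\epsilon_0<\dots<\epsilon_n$ and $x^l\in\mc S^r(\epsilon_l)$. Then $x^0\ge\dots\ge x^n$ by Proposition \ref{prop:path}. Let $x^*$ maximize $U$, and put $\bar U(x):=\sum_jU_j(\min\{x_j,x_j^*\})\in[0,U^*]$. By concavity, $\bar U$ is nondecreasing and $U-\bar U$ is nonincreasing. Therefore
\[
\sum_{l\in[n]}\big(U(x^{l-1})-U(x^l)\big)_+\le\sum_{l\in[n]}\big(\bar U(x^{l-1})-\bar U(x^l)\big)\le U^*.
\]
It follows that $\sum_l(g_r(\epsilon_{l-1})-g_r(\epsilon_l))_+\le1+2n\delta$. Letting $\delta\to0$ gives (ii).

\paragraph{Sufficiency.}
We approximate the two curves by step functions that have the same jumps in different sequences. Each jump becomes a block of sign $\pm1$, and each order drops these blocks in its own sequence. Blocks of sign $0$ then fix the radii at which this happens.

\emph{Step 1: step functions.} Let $\ell:=1-g_r(0)$. This number does not depend on $r$, and $\ell\ge0$ because $g_r(0)\le V(g_r)$. By (i) and (ii), $g_r$ has bounded variation. Let $P_r(\epsilon)$ be the total decrease of $g_r$ on $[\epsilon,\infty)$ plus $(1-V(g_r))\exp(-\epsilon)$, and let $L_r:=P_r-g_r$. By the Jordan decomposition, $P_r$ and $L_r$ are continuous and nonincreasing and vanish at $\infty$. Also, $P_r(0)=1$ and $L_r(0)=\ell$.

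Fix $n$ with $4(1+\ell)/n\le\delta/2$. For $j\in[n]$, put $\gamma_j:=1/n$ and choose $e_{r,j}\in(0,\infty)$ with $P_r(e_{r,j})\in(\frac{j-1}n,\frac jn)$. If $\ell>0$, also put $\gamma_{n+j}:=-\ell/n$ and choose $e_{r,n+j}$ with $L_r(e_{r,n+j})/\ell\in(\frac{j-1}n,\frac jn)$. Let $J\in\{n,2n\}$ be the number of indices. Each threshold ranges over a nonempty open set, so for each $r$ the thresholds can be taken distinct. By monotonicity,
\begin{equation}\label{eq:step}
\Big|g_r(\epsilon)-\sum_{j\in[J]}\gamma_j\mathbf 1\{\epsilon<e_{r,j}\}\Big|\le\frac{1+\ell}n\qquad\forall\epsilon\ge0.
\end{equation}
Let $\nu_r(j)\in[J]$ be the rank of $e_{r,j}$, counted from the smallest. Define $B_{r,\nu_r(j)}:=(e_{r,j})^r$, $B_{r,0}:=0$ and $B_{r,J+1}:=\infty$. For $l\in[J]$ put $\Delta_{r,l}:=B_{r,l}-B_{r,l-1}$, and let $h:=\min_{r,l}\Delta_{r,l}>0$.

\emph{Step 2: blocks that carry profit.} The parameters $H>1$, $\eta\in(0,1/2]$ and $\mu,\tau,D>0$ are fixed in Step 4. For each $j\in[J]$, the two equations
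\[
a_j/\bar d_j^{\,r-1}=H^{-2\nu_r(j)},\qquad r\in\mc R,
\]
have a positive solution $(a_j,\bar d_j)$, because they are linear in the logarithms and the two orders differ. Introduce the blocks
\[
\Big(a_j,\ \tau\bar d_j,\ \frac{\mu|\gamma_j|}{a_j\bar d_j},\ \operatorname{sign}\gamma_j\Big),\qquad j\in[J],
\]
and put $z_{r,l}:=\tau^{1-r}H^{-2l}$ for $0\le l\le J$. All further blocks will have sign $0$. When the blocks are realized as in Lemma \ref{lem:blocks}, we have $U^*/(\mu\tau)\in[1-\eta,1+\eta]$ and
\begin{equation}\label{eq:G}
G(y^r(\lambda))=\sum_{j\in[J]}\rho_j\gamma_j\,\sigma_r(\lambda/z_{r,\nu_r(j)})\qquad\mbox{with }|\rho_j-1|\le4\eta.
\end{equation}
Since $\sigma'_r\le1$, these blocks contribute at most
\begin{equation}\label{eq:small}
C\mu\tau^r\sum_{j\in[J]}|\gamma_j|H^{2\nu_r(j)}
\end{equation}
to $\Phi_r'$, where $C=1$ for the family $\mc T$.

\emph{Step 3: blocks that fix the radii.} For each $r\in\mc R$ and $m\in[J]$, add the block
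\[
\big(z_{r,m}D^{r-1},\ D,\ \Delta_{r,m}D^{-r},\ 0\big).
\]
Let $\bar r$ be the other order. Up to a factor in $[1-\eta,1+\eta]$, this block contributes $\Delta_{r,m}\sigma'_r(\lambda/z_{r,m})$ to $\Phi'_r(\lambda)$, and
\begin{equation}\label{eq:cross}
\Delta_{r,m}D^{\bar r-r}\sigma'_{\bar r}\big(\lambda D^{\bar r-r}/z_{r,m}\big)
\end{equation}
to $\Phi'_{\bar r}(\lambda)$. By \eqref{eq:decay}, for fixed $\lambda>0$, the quantity \eqref{eq:cross} tends to $0$ both as $D\to0$ and as $D\to\infty$. At the points $\lambda_{r,l}:=z_{r,l}/H$, $0\le l\le J$,
\begin{equation}\label{eq:own}
\sum_{m\in[J]}\Delta_{r,m}\sigma'_r(\lambda_{r,l}/z_{r,m})=\sum_{m\in[J]}\Delta_{r,m}\sigma'_r\big(H^{2(m-l)-1}\big).
\end{equation}
This sum does not depend on $\mu,\tau,D$, and it tends to $B_{r,l}$ as $H\to\infty$.

\emph{Step 4: choice of parameters.} We choose them in the following sequence.
\begin{enumerate}
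\item[(a)] Take $H$ large and $\eta\le\delta/(3J)$ small, so that two conditions hold for both orders. First, $(1+\ell)(1/H+1-\sigma_r(H)+4\eta)\le\delta/2$. Second, each sum \eqref{eq:own} is within $h/3$ of $B_{r,l}$, even if its terms are multiplied by factors in $[1-\eta,1+\eta]$.
\item[(b)] For $\mc T$, take $\mu$ so small that the masses in Step 2 sum to at most $\delta/(4N)$. For $\mc M(\beta)$, take $\mu$ so large that each of them is at least $w_0(N,\beta,\eta)$.
\item[(c)] Take $\tau$ so small that \eqref{eq:small} is less than $h/3$ for both orders.
\item[(d)] For $\mc T$, take $D$ so large that the masses in Step 3 sum to at most $\delta/(4N)$. For $\mc M(\beta)$, take $D$ so small that each of them is at least $w_0(N,\beta,\eta)$. In both cases, also require that the terms \eqref{eq:cross}, multiplied by $1+\eta$ and summed over $m$, total less than $h/3$ at each of the finitely many points $\lambda_{\bar r,l}$.
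\end{enumerate}
Lemma \ref{lem:blocks} now gives an instance of the required family in which all $3J$ blocks are realized with probability at least $1-\delta$. On this event,
\begin{equation}\label{eq:check}
|\Phi_r'(\lambda_{r,l})-B_{r,l}|<h\qquad\forall r\in\mc R,\ \ 0\le l\le J.
\end{equation}

\emph{Step 5: conclusion.} Let $r\in\mc R$, $\epsilon\ge0$ and $\lambda\in\Lambda_r(\epsilon)$. Choose $l$ with $B_{r,l}\le\epsilon^r<B_{r,l+1}$, so that $\epsilon<e_{r,j}$ exactly when $\nu_r(j)>l$.

If $l\ge1$, then \eqref{eq:check} gives $\Phi'_r(\lambda_{r,l-1})<B_{r,l}\le\epsilon^r$, and so $\lambda\le\lambda_{r,l-1}$. Hence $\sigma_r(\lambda/z_{r,m})\le1/H$ for all $m\le l-1$. If $l+2\le J$, then \eqref{eq:check} gives $\Phi_r'(\lambda_{r,l+2})>B_{r,l+1}>\epsilon^r$, and so $\lambda\ge\lambda_{r,l+2}$. Hence $\sigma_r(\lambda/z_{r,m})\ge\sigma_r(H)$ for all $m\ge l+3$.

At most three ranks remain, and each has $|\gamma_j|\le(1+\ell)/n$. Since $\sum_j|\gamma_j|=1+\ell$, equations \eqref{eq:step} and \eqref{eq:G} give
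\[
|G(y^r(\lambda))-g_r(\epsilon)|\le(1+\ell)\Big(\frac4n+\frac1H+1-\sigma_r(H)+4\eta\Big)\le\delta.
\]
By Proposition \ref{prop:path}, this is \eqref{eq:attain}. \qed

\section{Proof of Proposition \ref{prop:all}}\label{app:all}
\begin{lem}\label{lem:dense}
Let $I\subset(0,\infty)$ be a nonempty open interval. Let $f$ be continuous on $[1,R]\times[0,\infty]$, with $f(\cdot,0)=0$ and $f(\cdot,\infty)$ constant. Then $f$ is a uniform limit of linear combinations of the functions $\phi_{a,d}(r,\lambda):=\sigma_r(\lambda d^{r-1}/a)$ with $a>0$ and $d\in I$.
\end{lem}
\begin{proof}
By the Hahn--Banach and Riesz theorems, it suffices to show that a finite signed measure $\pi$ that annihilates every $\phi_{a,d}$ also annihilates $f$. Letting $a\to\infty$ gives $\pi(\{\lambda=\infty\})=0$. The functions $f$ and $\phi_{a,d}$ are constant on $\{\lambda=\infty\}$ and zero on $\{\lambda=0\}$, so these two edges contribute to none of the integrals. We may therefore regard $\pi$ as a measure in $(r,v)\in[1,R]\times\mb R$, where $v=\log\lambda$. We show that $\pi=0$.

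Let $E_1,E_2$ be independent standard exponential variables, and put $X_r:=(r-1)E_1-E_2-\log r$. Then
\[
\Pr[X_r\le v]=\sigma_r(e^v).
\]
For $r=1$ this is immediate. For $r>1$ it follows from \eqref{eq:explicit} by conditioning on $E_1$ when $v\le-\log r$, and on $E_2$ otherwise.

Fix $t\in\log I$. By assumption, the image of the product of $\pi$ and the law of $(E_1,E_2)$ under $v+(r-1)t-X_r$ gives mass zero to every half-line $[\log a,\infty)$. This image is therefore zero, and so is its Fourier transform:
\[
\int e^{\mathrm i\theta(r-1)t}\chi_r(\theta)e^{\mathrm i\theta v}\,\mathrm d\pi(r,v)=0,\qquad
\chi_r(\theta):=\frac{r^{\mathrm i\theta}}{(1+\mathrm i\theta(r-1))(1-\mathrm i\theta)}.
\]
Fix $\theta\ne0$. The integral is an entire function of $t$, because $r$ is bounded, so it vanishes for all real $t$. It is the Fourier transform, at $\theta t$ and in the variable $r-1$, of the complex measure $\chi_r(\theta)\,\pi_\theta(\mathrm dr)$, where $\pi_\theta(A):=\int_{A\times\mb R}e^{\mathrm i\theta v}\mathrm d\pi$. Since $\chi_r(\theta)$ never vanishes, $\pi_\theta=0$. Thus, for each Borel set $A$, the Fourier transform of $\pi(A\times\cdot)$ vanishes at all $\theta\ne0$, and by continuity at $0$. Hence $\pi=0$. \qed
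\end{proof}

Put $M:=\delta/(4N)$. Multiplying $g$ by a continuous cutoff in $\epsilon$ changes it by at most $\delta/3$ and ensures that $g(r,\epsilon)=0$ for $\epsilon\ge MD$, for some $D>0$. We work with this modified $g$, which is uniformly continuous on $[1,R]\times[0,\infty)$. Define
\[
\Psi(r,\lambda):=MD^r\int_0^1\sigma_r'(\lambda D^{r-1}/a)\,\mathrm da,\qquad f(r,\lambda):=g\big(r,\Psi(r,\lambda)^{1/r}\big).
\]
With $\sigma_r'(\infty):=0$, the function $\sigma'_r(z)$ is bounded and jointly continuous except at $(r,z)=(1,1)$. By dominated convergence, $\Psi$ is continuous on $[1,R]\times[0,\infty]$. Moreover, $\Psi(r,0)^{1/r}=M^{1/r}D\ge MD$ and $\Psi(r,\infty)=0$. Lemma \ref{lem:dense} therefore gives a finite sum $\sum_j\gamma_j\phi_{a_j,d_j}$ within $\delta/3$ of $f$, with $\gamma_j\ne0$ and $d_j\in(D,KD)$.

Apply Lemma \ref{lem:blocks}(i) to the blocks
\[
\Big(a_j,\ d_j,\ \frac{\alpha|\gamma_j|}{a_jd_j},\ \operatorname{sign}\gamma_j\Big)\qquad\mbox{and}\qquad\Big(\frac ln,\ D,\ \frac Mn,\ 0\Big),\quad l\in[n].
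\]
For small $\alpha$ the total mass is at most $2M$. The instance is then in $\mc T$, and all blocks are realized with probability at least $1-\delta$. On this event the spread is at most $K$, and
\[
U(y^r(\lambda))/\alpha=\sum_j\gamma_j\phi_{a_j,d_j}(r,\lambda).
\]
It remains to show that $|f(r,\lambda)-g(r,\epsilon)|\le\delta/3$ for $\lambda\in\Lambda_r(\epsilon)$.

If $\lambda=\infty$, then $\epsilon=0$ and the two values agree. If $\lambda=0$, then $\epsilon^r\ge\Phi_r'(0)\ge MD^r$, and both values are zero. Otherwise, $\epsilon^r$ lies between the two one-sided derivatives of $\Phi_r$ at $\lambda$. To either derivative, the blocks of sign $0$ contribute a Riemann sum for $\Psi(r,\lambda)$. The integrand is monotone with values in $[0,1]$, so the error is at most $MD^r/n$. The other blocks contribute at most $\alpha\sum_j|\gamma_j|d_j^{r-1}/a_j$.

Hence, for any $\eta\in(0,1)$, a large $n$ and a small $\alpha$ give $|\epsilon^r-\Psi(r,\lambda)|\le\eta$, uniformly in $r$ and $\lambda$. Then $|\epsilon-\Psi(r,\lambda)^{1/r}|\le\eta^{1/R}$, and the uniform continuity of $g$ completes the proof. \qed

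\section{Proof of Proposition \ref{prop:three}}\label{app:three}
For $v\in[0,1)$, we use two implications:
\begin{align}
\sigma_s(z)\le v\ &\Longrightarrow\ z\le v(1-v)^{1-s}&&(s\ge1),\label{eq:imp1}\\
z\le c_rv(1-v)^{1-r}\ &\Longrightarrow\ \sigma_r(z)\le v&&(r>1).\label{eq:imp2}
\end{align}
For \eqref{eq:imp1}, a minimizer $t$ in \eqref{eq:sigma} satisfies $t\ge1-v$ and $zt^s\le v-1+t\le vt$. For \eqref{eq:imp2}, evaluate \eqref{eq:sigma} at $t=1$ if $v\le1/r$, and at $t=(1-v)r/(r-1)$ otherwise.

Write $r=\theta r_1+(1-\theta)r_2$. Given $\lambda_1,\lambda_2\in(0,\infty)$, put $\lambda:=c_r\lambda_1^\theta\lambda_2^{1-\theta}$. For an item with $\hat d_j>0$, let $z_i:=\lambda_i\hat d_j^{r_i-1}/a_j$. Then $z:=\lambda\hat d_j^{r-1}/a_j$ equals $c_rz_1^\theta z_2^{1-\theta}$, and
\[
c_r\min_{i=1,2}\sigma_{r_i}(z_i)\le\sigma_r(z)\le\max_{i=1,2}\sigma_{r_i}(z_i).
\]
The left inequality follows from $z_1^\theta z_2^{1-\theta}t^r\ge\min_iz_it^{r_i}$ and the concavity of $\sigma_r$. The right one is trivial if the maximum is $1$. Otherwise it follows from \eqref{eq:imp1} and \eqref{eq:imp2}, with $v$ equal to that maximum.

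Thus $y_j^r(\lambda)=\vartheta t$ for some $\vartheta\in[c_r,1]$ and some $t$ between $y_j^{r_1}(\lambda_1)$ and $y_j^{r_2}(\lambda_2)$. By \eqref{eq:shrink} and concavity,
\[
U_j(y^r_j(\lambda))\ge\min_{i=1,2}U_j(y_j^{r_i}(\lambda_i))-(1-c_r)U_j^*\ge c_rU_j^*-\sum_{i=1,2}\big(U_j^*-U_j(y_j^{r_i}(\lambda_i))\big).
\]
This also holds when $\hat d_j=0$. Sum over $j$, divide by $U^*$, and take the supremum over $\lambda_1,\lambda_2$, using the continuity of $y^{r_i}$ on $[0,\infty]$. \qed

\end{document}
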